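\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Hardness Proof for Bipartite Matching with Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bipartite matching with separation, one side of the graph is arranged along a path, and its matched vertices must be more than $s$ apart.
Manurangsi, Segal-Halevi, and Suksompong proved that for every fixed $s\ge 1$, it is NP-hard to tell whether the other side can be matched completely or a constant fraction of it must stay unmatched.
We give a short proof of this theorem that bypasses set packing.
It consists of a single reduction from the gap version of bounded-occurrence 3SAT, which lays out the literals of the formula along the path in sorted order.
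\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{bipartite matching with separation}, we look for a largest matching in a bipartite graph, one side of which lies on a path, subject to the rule that nearby vertices of the path cannot both be used.
For example, the path may be a row of seats, and the other side a set of guests who each accept only some seats and must have at least $s$ empty seats between them.
\citet{MSS23} showed that for every $s\ge1$ the problem is hard to approximate, even when all guests can be seated (their Theorem~4).
This theorem is our subject; we do not revisit their algorithms.
Their proof reduces from a gap version of bounded-degree $3$-Set Packing, which they take from a result of \citet{GLLMW19} on partitioning graphs into triangles.
That result is in turn derived from the PCP theorem through further reductions.

Related hardness results are known under other names.
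\citet{Spieksma99} ruled out an approximation scheme for job interval selection unless P $=$ NP.
\citet{LP14} proved APX-hardness of rainbow matching in paths, a special case of our problem with $s=1$, by way of independent sets in cubic graphs and Petersen's theorem.
Neither result is stated for instances in which everyone can be seated.
Closest to our work, \citet{FKP01,FKP05} showed, in the language of \emph{distant representatives}, that deciding whether everyone can be seated is NP-complete.
Their gadget needs a formula in which each variable occurs only three times, so the task of keeping many occurrences consistent falls to a preceding reduction.
Can the separation constraint do this work by itself?

We show that it can.
Give every literal occurrence two adjacent seats, and line up the occurrences of each variable with the positive ones first.
A clause accepts the right seat of a positive occurrence and the left seat of a negative one.
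When every pair of seats has an occupant, a guest who sits on the right pushes all later guests of that variable to the right, so no two clauses can rely on opposite literals.
This yields the full theorem in one step from the standard bounded-occurrence form of the PCP theorem, with no intermediate problem and no rewriting of the formula.

Two ingredients are borrowed.
Letting each clause choose one literal goes back to \citet{Karp72}, and filling unused positions with dummy vertices is also done by \citet{MSS23}.
What we add is the sorted layout, in which a push in one direction suffices for consistency.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$.
An instance is a bipartite graph $G=(A,B,E)$ with $|A|=a$ and $B=[b]$.
Given an integer $s\ge1$, two distinct vertices $p,q\in B$ \emph{conflict} if $|p-q|\le s$, that is, if fewer than $s$ vertices lie between them.
A matching has \emph{separation $s$} if no two of its vertices in $B$ conflict.

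\paragraph{Bounded-occurrence 3SAT.}
A \emph{3CNF formula} is a conjunction of clauses, each a disjunction of one, two, or three literals.
The only outside result that we use is the PCP theorem \citep{AS98,ALMSS98} in the bounded-occurrence form given by the reduction of \citet{PY91}.
The value of $d$ will not matter.

\begin{theorem}[{e.g., \citealp[Theorem~7]{Trevisan04}}]
\label{thm:sat}
There are constants $d\in\mathbb{N}$ and $\zeta\in(0,1)$ for which it is NP-hard to tell apart the following cases, given a 3CNF formula with $m$ clauses in which every variable occurs at most $d$ times:
\begin{itemize}
\item (YES) Some assignment satisfies all clauses;
\item (NO) Every assignment violates more than $\zeta m$ clauses.
\end{itemize}
\end{theorem}

\section{One Dimension}

\subsection{Hardness}
\label{sec:hardness}

We now prove the theorem of \citet{MSS23}.
As in their proof, one constant $\eps$ serves for all $s$.

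\begin{theorem}
\label{thm:main}
There is a constant $\eps>0$ such that, for every fixed $s\ge1$, it is NP-hard to tell apart the following cases:
\begin{itemize}
\item (YES) Some matching with separation $s$ has size $a$;
\item (NO) All matchings with separation $s$ have size less than $(1-\eps)a$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a formula as in \Cref{thm:sat}.
List its $N\le 3m$ literal occurrences as $\ell_1,\dots,\ell_N$, sorted in the order $x_1,\neg x_1,x_2,\neg x_2,\dots$, and let $x_{i(j)}$ be the variable of $\ell_j$.
Build $G$ in polynomial time as follows (see \Cref{fig:example}):
\begin{itemize}
\item For $j\in[N]$, \emph{pair $j$} consists of the vertices $L_j=(s+1)j+i(j)$ and $R_j=L_j+1$. Let $B=[R_N]$.
\item Let $A$ consist of the $m$ clauses and $N-m$ \emph{dummies}, so that $a=N$.
\item Join the clause containing $\ell_j$ to $R_j$ if $\ell_j$ is positive, and to $L_j$ if it is negative. Join every dummy to both vertices of every pair.
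\end{itemize}
For $j<k$ we have $L_k-R_j\ge s$, with equality exactly when $k=j+1$ and $i(k)=i(j)$.
Hence the conflicts among the vertices of the pairs are precisely
\begin{equation}
\label{eq:conflicts}
\{L_j,R_j\}\ \text{ for every } j,
\qquad\text{and}\qquad
\{R_j,L_{j+1}\}\ \text{ whenever } i(j)=i(j+1).
\end{equation}

\paragraph{(Completeness)}
Given a satisfying assignment, select $R_j$ if $x_{i(j)}$ is true and $L_j$ otherwise.
By \eqref{eq:conflicts}, no two of the $N$ selected vertices conflict.
Match each clause to the selected vertex of one of its true literal occurrences, and match the dummies to the other $N-m$ selected vertices.

\paragraph{(Soundness)}
Consider a matching with separation $s$ and size $N-t$.
At most $t$ clauses are unmatched.
Since each pair holds at most one matched vertex, exactly $t$ pairs are \emph{empty}, meaning that they hold none.
Set a variable $x$ to true if and only if some clause is matched to a vertex $R_j$ with $\ell_j=x$.

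Suppose that a matched clause is violated.
Then it is matched to some $L_k$ with $\ell_k=\neg x$ and $x$ true, so some $R_j$ with $\ell_j=x$ is matched too.
By the sorting, $j<k$ and the pairs $j,\dots,k$ all belong to $x$.
One of them is empty, for otherwise \eqref{eq:conflicts} would force $R_{j+1},\dots,R_k$ in turn to be matched.
Thus every violated clause is unmatched or contains one of the at most $t$ variables that have an empty pair.
So at most $t+dt$ clauses are violated.

\vspace{2mm}

Let $\eps=\zeta/(3d+3)$.
A matching of size at least $(1-\eps)a$ has $t\le 3\eps m$, and hence gives an assignment violating at most $\zeta m$ clauses.
The result follows from \Cref{thm:sat}.
\end{proof}

\begin{figure}[t]
\centering
\begin{tabular}{l cc cc cc c cc cc cc}
\toprule
Occurrence
& \multicolumn{2}{c}{$x_1$} & \multicolumn{2}{c}{$x_1$} & \multicolumn{2}{c}{$\neg x_1$} &
& \multicolumn{2}{c}{$x_2$} & \multicolumn{2}{c}{$x_2$} & \multicolumn{2}{c}{$\neg x_2$}\\
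\cmidrule(lr){2-3}\cmidrule(lr){4-5}\cmidrule(lr){6-7}
\cmidrule(lr){9-10}\cmidrule(lr){11-12}\cmidrule(lr){13-14}
Vertex of $B$
& 3 & \textbf{4} & 5 & \textbf{6} & 7 & \textbf{8} & 9
& 10 & \textbf{11} & 12 & \textbf{13} & 14 & \textbf{15}\\
Adjacent clause
& & $C_1$ & & $C_2$ & $C_3$ & &
& & $C_1$ & & $C_3$ & $C_2$ & \\
\bottomrule
\end{tabular}
\caption{The layout for $s=1$ and the clauses $C_1=x_1\vee x_2$, $C_2=x_1\vee\neg x_2$, and $C_3=\neg x_1\vee x_2$.
Setting both variables to true selects the bold vertices.
The clauses can then take $4,6,13$, and the three dummies $8,11,15$.}
\label{fig:example}
\end{figure}

\subsection{Extensions}

The proof of \Cref{thm:main} does not depend on the two remarks below.

\paragraph{Unrestricted formulas.}
The bounds on clause length and on occurrences play no role when $t=0$.
The same construction therefore reduces unrestricted CNF satisfiability directly to deciding whether all of $A$ can be matched with separation $s$.

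\paragraph{Small degrees.}
The older route to exact NP-hardness, which follows the reduction of \citet{Tovey84} with the gadget of \citet{FKP01,FKP05}, can also be made to carry a gap.
It takes two reductions instead of one, although the second, taken alone, is shorter than ours.
We have not found the gap version recorded for this problem.
We include it because it gives \Cref{thm:main} with degrees at most $3$ in $A$ and at most $1$ in $B$.

First, given a formula $\varphi$ as in \Cref{thm:sat}, replace the $k$ occurrences of each variable $x$ by new variables $y_1,\dots,y_k$, and add the clauses $\neg y_h\vee y_{h+1}$ for $h\in[k]$, where $y_{k+1}=y_1$.
The resulting formula $\psi$ has at most $4m$ clauses, and is satisfiable if $\varphi$ is.
Given an assignment violating $t$ clauses of $\psi$, give each $x$ the value of its first copy.
If a clause of $\varphi$ is violated, then so is its counterpart in $\psi$ or a clause added for one of its variables.
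Hence at most $dt$ clauses of $\varphi$ are violated.

Second, the $r$-th variable of $\psi$ occurs once with one sign and twice with the other.
Place the single occurrence at $4sr$ and the other two at $4sr-s$ and $4sr+s$.
Let $A$ be the set of clauses of $\psi$, each joined to the positions of its own occurrences.
Two of these positions conflict exactly when they carry opposite literals, so a set of clauses can be matched with separation $s$ exactly when it is satisfiable.
This proves the claim with $\eps=\zeta/(4d)$.

\section{Future Directions}

The constant in \Cref{thm:main} is small, because a single empty pair may let a variable be used with both signs.
It remains far from the approximation ratio that \citet{MSS23} achieve for $s=1$, which is arbitrarily close to $4/3$.
Moreover, the conflicts in \eqref{eq:conflicts} are the same for all $s$.
It would be interesting to know whether the additional conflict patterns available for large $s$ lead to a larger gap.

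\begin{thebibliography}{99}

\bibitem[Arora and Safra(1998)]{AS98}
Sanjeev Arora and Shmuel Safra.
Probabilistic checking of proofs: A new characterization of NP.
\emph{Journal of the ACM}, 45(1):70--122, 1998.

\bibitem[Arora et~al.(1998)]{ALMSS98}
Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem[Fiala et~al.(2001)]{FKP01}
Ji\v{r}\'{\i} Fiala, Jan Kratochv\'{\i}l, and Andrzej Proskurowski.
Distance constrained labeling of precolored trees.
In \emph{Proceedings of ICTCS}, LNCS 2202, pages 285--292, 2001.

\bibitem[Fiala et~al.(2005)]{FKP05}
Ji\v{r}\'{\i} Fiala, Jan Kratochv\'{\i}l, and Andrzej Proskurowski.
Systems of distant representatives.
\emph{Discrete Applied Mathematics}, 145(2):306--316, 2005.

\bibitem[Gupta et~al.(2019)]{GLLMW19}
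Anupam Gupta, Euiwoong Lee, Jason Li, Pasin Manurangsi, and Micha{\l} W{\l}odarczyk.
Losing treewidth by separating subsets.
In \emph{Proceedings of SODA}, pages 1731--1749, 2019.

\bibitem[Karp(1972)]{Karp72}
Richard~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Le and Pfender(2014)]{LP14}
Van~Bang Le and Florian Pfender.
Complexity results for rainbow matchings.
\emph{Theoretical Computer Science}, 524:27--33, 2014.

\bibitem[Manurangsi et~al.(2023)]{MSS23}
Pasin Manurangsi, Erel Segal-Halevi, and Warut Suksompong.
On maximum bipartite matching with separation.
arXiv:2303.02283, 2023.

\bibitem[Papadimitriou and Yannakakis(1991)]{PY91}
Christos~H. Papadimitriou and Mihalis Yannakakis.
Optimization, approximation, and complexity classes.
\emph{Journal of Computer and System Sciences}, 43(3):425--440, 1991.

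\bibitem[Spieksma(1999)]{Spieksma99}
Frits C.~R. Spieksma.
On the approximability of an interval scheduling problem.
\emph{Journal of Scheduling}, 2(5):215--227, 1999.

\bibitem[Tovey(1984)]{Tovey84}
Craig~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\bibitem[Trevisan(2004)]{Trevisan04}
Luca Trevisan.
Inapproximability of combinatorial optimization problems.
arXiv:cs/0409043, 2004.

\end{thebibliography}

\end{document}
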